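\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{exa}[thm]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\St}{\mathrm{St}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\op}{\mathrm{op}}

\title{A Sharp Convergence Threshold for Online Subspace Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online Subspace Descent saves memory by keeping the optimizer state in a rank-$k$ subspace learned by online PCA. Its convergence theorem is asymptotic, holds in continuous time, and assumes that the subspace cannot remain orthogonal to a nonzero gradient. Online PCA violates this assumption. In this work, we replace it by a weaker condition on phase-space volume, which online PCA satisfies once its learning rate exceeds an explicit threshold. Above the threshold, the discrete algorithm with momentum or Adam attains a squared gradient norm of $O(1/T)$ on every smooth loss that is bounded below, from almost every initialization. It converges linearly under the Polyak--\L{}ojasiewicz condition, and its bounded runs converge to a single stationary point on analytic losses. No eigengap, restart, error feedback or full-rank update is needed. The threshold is sharp for the momentum flow, and for discrete momentum on tall matrices. Below it, the method can stall on an isotropic quadratic, from a Gaussian start, with $99\%$ of the loss remaining.
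\end{abstract}

\section{Introduction}
Optimizer states take up much of the memory used to train large language models. GaLore \cite{galore} reduces this cost by running the optimizer on a projected gradient $P^\top G$, where $G\in\R^{n\times m}$ and $P\in\R^{n\times k}$ comes from a periodic SVD. Liang, Liu, Chen and Liu \cite{osd} replaced the SVD by online PCA and called the result Online Subspace Descent. They showed that the Hamiltonian of the base optimizer decreases for every update rule of $P$, and deduced convergence to stationary points under a non-degeneracy condition on that rule. However, the gradient flow of their PCA objective fails this condition. Later guarantees rely on SVD or random refreshes \cite{golore}, error feedback \cite{ldadam}, or updates outside the subspace \cite{gum,smrc}. To our knowledge, whether online PCA alone suffices has remained open.

In this work, we show that the answer depends on the PCA learning rate $\eta$. For momentum with coefficient $\beta$ and step size $\epsilon$ on $\Lambda$-smooth losses, the relevant value is
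\begin{equation}\label{eq:crit}
\eta_c=m\cdot\min\Big\{\log\frac1\beta,\ \log\frac1{1-\epsilon\Lambda}\Big\}.
\end{equation}
If $\eta<\eta_c$ and $n\ge m+k$, an open set of initializations is attracted to non-stationary points, even for $L(W)=\frac\Lambda2\|W\|^2$ (Theorem~\ref{thm:trap}). Our main result, Theorem~\ref{thm:main}, gives convergence with explicit rates above the threshold. It matches the first term of \eqref{eq:crit} exactly with an exponential PCA step. It matches the second term up to a factor $1+o(1)$ as the step sizes shrink, with a single Oja step per iteration and zero initial momentum. It also covers Adam. In continuous time, we weaken the hypothesis of \cite{osd} for general Hamiltonian optimizers and general projection rules (Theorem~\ref{thm:flow}).

The proof follows volume as well as energy. Oja's rule expands volume wherever the subspace misses the gradient, while the optimizer contracts volume at a bounded rate. The reachable states occupy little volume, so a net expansion cannot persist. This forces the subspace to capture a fixed fraction of the gradient on average, even though the gradients react to the subspace.

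\begin{algorithm}[t]
\caption{Online Subspace Descent with Oja updates}\label{alg}
\begin{algorithmic}[1]
\State Required: step sizes $\epsilon,\eta>0$ and a number of Oja steps $q\in\{1,2,\dots,\infty\}$. Let $f(u)=(1+\eta u/q)^q$, with $f(u)=\exp(\eta u)$ for $q=\infty$.
\For{$t=0,1,\dots$}
\State $G_t=\nabla L(W_t)$ and $C_t=G_tG_t^\top/\|G_t\|^2$, with $C_t=I/n$ if $G_t=0$.
\State $P_{t+1}=\Pi_{f(C_t)}(P_t)$, where $\Pi_B(P)=BP(P^\top B^2P)^{-1/2}$.
\State Feed $Z_t=P_{t+1}^\top G_t$ to an optimizer of Example~\ref{ex:opt} to obtain $U_t$.
\State $W_{t+1}=W_t-\epsilon P_{t+1}U_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Optimization Background}
As in \cite{osd}, we minimize a loss $L(W)$ over one matrix $W\in\R^{n\times m}$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, and $|A|$ for the Lebesgue measure of a set $A$. For $1\le k<n$, let $\St=\{P\in\R^{n\times k}:P^\top P=I\}$, with uniform probability measure $\mu$. ``Almost every'' refers to Lebesgue measure and $\mu$.

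\begin{exa}\label{ex:opt}
Given inputs $Z_t\in\R^{k\times m}$, momentum and Adam \cite{adam} compute
\[
M_{t+1}=\beta M_t+(1-\beta)Z_t,\qquad U_t=M_{t+1}/D_{t+1},
\]
with entrywise operations and $\beta,\beta_2\in(0,1)$, where
\begin{align*}
\text{Momentum:}&\quad D_t=1,\\
\text{Adam:}&\quad D_t=\sqrt{V_t}+e,\qquad V_{t+1}=\beta_2V_t+(1-\beta_2)Z_t^{\odot2},\qquad V_0\ge0,\quad e>0.
\end{align*}
For momentum we set $e=1$ and ignore every mention of $V$.
\end{exa}

\paragraph{Hamiltonian+Descent}
Building on \cite{maddison,lionk}, the continuous-time model of \cite{osd} for an optimizer with state $S$ is
\begin{equation}\label{eq:hd}
\dot W=P\,\partial_SH-\Phi(\partial_WH),\qquad
\dot S=-P^\top\partial_WH-\Psi(\partial_SH),\qquad
\dot P=\Gamma(P,\nabla L(W)),
\end{equation}
where $\langle X,\Phi(X)\rangle\ge0$ and $\langle X,\Psi(X)\rangle\ge0$. The terms containing $P$ cancel in $\dot H$, so $H(W,S)$ is non-increasing. Write the first two equations as $\dot x=F(x,P)$ with $x=(W,S)$. For $H\in C^2$, the terms containing $P$ also cancel in the divergence, by equality of mixed partial derivatives:
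\[
\dv_xF=-\dv_W\Phi(\partial_WH)-\dv_S\Psi(\partial_SH).
\]
Thus the rate at which the optimizer loses volume does not depend on the projection.

\begin{exa}\label{ex:mom}
The momentum flow is $\dot W=-PM$, $\dot M=a(P^\top\nabla L(W)-M)$ with $a>0$. It has $H=L+\|M\|^2/(2a)$, $\dot H=-\|M\|^2$ and $\dv_xF=-akm$.
\end{exa}

\section{Subspace Descent via Online PCA}
\subsection{The Projection Update}
For $G\neq0$, let $\tilde G=G/\|G\|$ and $C=\tilde G\tilde G^\top$. The PCA objective of \cite{osd} is $\|PP^\top\tilde G-\tilde G\|^2+\lambda\|P^\top P-I\|^2$. At $P\in\St$ its gradient is $-2(I-PP^\top)CP$, which is tangent to $\St$. From an orthonormal start, its gradient flow is therefore Oja's flow \cite{oja}:
\begin{equation}\label{eq:oja}
\Gamma(P,G)=\gamma\,(I-PP^\top)CP,\qquad\gamma>0.
\end{equation}
Algorithm~\ref{alg} discretizes this flow, since $\Pi_{f(C)}(P)=P+\eta(I-PP^\top)CP+O(\eta^2)$. For finite $q$, an iteration multiplies $q$ times by $G_t^\top$ and $G_t$ and orthonormalizes once. Compared with the implementation in \cite{osd}, we use plain gradient steps for $P$, orthonormalize exactly, update $P$ before $W$, and omit weight decay and bias correction.

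Our analysis uses an effective learning rate and the fraction of the gradient that is captured:
\[
\eta_q=\log f(1),\qquad \rho_t=\tr(P_{t+1}^\top C_tP_{t+1})\in[0,1].
\]
Note that $\eta_1=\log(1+\eta)$, $\eta_\infty=\eta$ and $\|Z_t\|^2=\rho_t\|G_t\|^2$.

\subsection{Difficulty in Proving Convergence}
Let $\mathcal N(G)$ be the set of $P$ whose forward orbit under $\Gamma(\cdot,G)$ stays in $\{P:P^\top G=0\}$. The theorem of \cite{osd} assumes that the latter set is not positively invariant when $G\ne0$, and its proof uses this in the form $\mathcal N(G)=\emptyset$. For \eqref{eq:oja}, every $P$ with $P^\top G=0$ is an equilibrium, so both forms fail.

These equilibria are unstable when $G$ is frozen, which suggests that a random start avoids them. That reasoning ignores feedback. The weights move so as to cancel $P^\top G$, which is the signal that PCA needs in order to turn the subspace, and Section~\ref{sec:sharp} shows that this can stabilize the equilibria. Even when they remain unstable, the usual stable-manifold argument \cite{lee} only rules out convergence to one of them. Here they form a continuum along which $W_t$ might drift.

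\section{Hamiltonian Descent Meets Online PCA: A Liouville Analysis}
The analysis has three parts.

\noindent$\bullet$ Section~\ref{sec:vol}: Oja's rule captures a fixed fraction of the gradient against any optimizer that loses volume slowly enough.

\noindent$\bullet$ Section~\ref{sec:flow}: In continuous time, $\mathcal N(G)$ may be nonempty, provided that the flow expands volume there.

\noindent$\bullet$ Section~\ref{sec:disc}: In discrete time, we obtain rates for Algorithm~\ref{alg}.

\subsection{Online PCA Expands Volume Where It Misses the Gradient}\label{sec:vol}
\begin{lem}\label{lem:jac}
For $B\succ0$, the map $\Pi_B$ is a bijection of $\St$. If $P\sim\mu$, then $\Pi_B(P)$ has density $p_B(Q)=\det(B)^{-k}\det(Q^\top B^{-2}Q)^{-n/2}$ with respect to $\mu$. For $C\succeq0$ with $\tr C=1$,
\begin{align}
p_{f(C)}(Q)&\le\exp\big(n\eta\tr(Q^\top CQ)-k\eta_q\big),\label{eq:dens}\\
\dv_P\big[(I-PP^\top)CP\big]&=k-n\tr(P^\top CP)\quad\text{on }\St.\label{eq:div}
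\end{align}
\end{lem}
\begin{proof}
The map $\Pi_B$ acts on column spans as the invertible map $B$, and $\Pi_B(PO)=\Pi_B(P)O$ for orthogonal $O$. Hence it is a bijection.

We use Chikuse's formula \cite{chikuse}: if $X\in\R^{n\times k}$ has independent $N(0,B^2)$ columns, then $X(X^\top X)^{-1/2}$ has density $p_B$. The column spans of this matrix and of $\Pi_B(P)$ have the same law. The laws of both matrices are invariant under right multiplication by orthogonal matrices, so they coincide.

Choose an orthonormal basis $v_1,\dots,v_k$ of the span of $Q$ that diagonalizes the quadratic form of $B^{-2}$ on that span. Jensen's inequality gives
\[
\log\det(Q^\top B^{-2}Q)=\sum_i\log(v_i^\top B^{-2}v_i)\ge-2\tr\big(Q^\top(\log B)Q\big).
\]
By concavity, $\eta_qu\le\log f(u)\le\eta u$ on $[0,1]$. For $B=f(C)$ we get $\log\det B\ge\eta_q$ and $\log B\preceq\eta C$, which proves \eqref{eq:dens}.

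Finally, $u\mapsto\Pi_{\exp(uC)}(P)$ has velocity $(I-PP^\top)CP$ at $u=0$. By the continuity equation, the divergence of this field is $-\partial_up_{\exp(uC)}(P)|_{u=0}$, which is \eqref{eq:div}.
\end{proof}

\begin{thm}\label{thm:cover}
Let $x_t$ take values in a Borel subset of a Euclidean space, and let
\[
P_{t+1}=\Pi_{f(C_t)}(P_t),\qquad x_{t+1}=F_t(x_t,P_{t+1}).
\]
Here $C_t=C_t(x_t)\succeq0$ has trace one, and all maps are Borel. Suppose that
\begin{equation}\label{eq:loss}
|\{x:F_t(x,Q)\in A\}|\le\exp(\kappa)\,|A|\qquad\text{for all $t$, $Q$ and Borel $A$},
\end{equation}
and that $(x_0,P_0)$ has density at most $\bar p$. Then for every $T$, $\delta\in(0,1)$ and Borel set $\mathcal K$ with $0<|\mathcal K|<\infty$,
\[
\Pr\Big[x_T\in\mathcal K\ \text{ and }\ n\eta\sum_{t<T}\rho_t\le(k\eta_q-\kappa)T-\log\frac{\bar p\,|\mathcal K|}{\delta}\Big]\le\delta .
\]
\end{thm}
\begin{proof}
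Let $w_t=\exp(k\eta_q-\kappa-n\eta\rho_t)$. We claim that for all Borel $\varphi\ge0$,
\[
\mathbb E\Big[\varphi(x_t,P_t)\prod_{j<t}w_j\Big]\le\bar p\iint\varphi\,d\mu\,dx .
\]
This holds for $t=0$. For the induction step, view $w_t\varphi(x_{t+1},P_{t+1})$ as a function $\psi(x_t,P_t)$. Substitute $Q=\Pi_{f(C_t(x))}(P)$ at fixed $x$ and use \eqref{eq:dens}. Then use \eqref{eq:loss} at fixed $Q$. This gives
\[
\iint\psi\,d\mu\,dx\le\exp(-\kappa)\iint\varphi(F_t(x,Q),Q)\,d\mu(Q)\,dx\le\iint\varphi\,d\mu\,dx,
\]
and the claim follows. Take $t=T$ and $\varphi=\mathbf 1\{x\in\mathcal K\}$, and apply Markov's inequality.
\end{proof}

\subsection{Convergence in Continuous Time}\label{sec:flow}
Consider $\dot x=F(x,P)$ and $\dot P=\Gamma(P,G)$, where $x=(W,S)$, $G=\nabla L(W)$ is continuous, and $P$ ranges over $\St$ or over $\R^{n\times k}$. This includes \eqref{eq:hd}.

\begin{ass}\label{ass:flow}
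The vector field is $C^1$ on an open domain containing $\{G\neq0\}$, a continuous function $H(x)$ is non-increasing along solutions, and

i) if $H$ is constant along a solution on a time interval, then $\dot W=0$ and $P^\top G=0$ on that interval;

ii) $\dv_xF(x,P)+\dv_P\Gamma(P,G)>0$ whenever $G\ne0$ and $P\in\mathcal N(G)$.
\end{ass}

Condition i) is implied by the first condition of \cite{osd}, and ii) is vacuous when $\mathcal N(G)=\emptyset$. A bounded solution with finite lifetime leaves every compact subset of the domain, so it has $G_t\to0$. We therefore consider solutions defined for all $t\ge0$.

\begin{thm}\label{thm:flow}
Under Assumption~\ref{ass:flow}, the following hold.

(a) At every accumulation point of a bounded solution, $G=0$ or $P\in\mathcal N(G)$.

(b) Outside a null set of initial points, every bounded solution has $\liminf_t\|G_t\|=0$.

\noindent Moreover, for Oja's flow \eqref{eq:oja} on $\St$, condition ii) holds whenever $\dv_xF\ge-\kappa$ and $\gamma>\kappa/k$. In that case, outside a null set, every bounded solution satisfies
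\[
\liminf_{T\to\infty}\frac1T\int_0^T\frac{\|P_t^\top G_t\|^2}{\|G_t\|^2}\,dt\ \ge\ \frac kn\Big(1-\frac{\kappa}{\gamma k}\Big).
\]
\end{thm}
\begin{proof}
Part (a) is the LaSalle argument of \cite{osd}. The solution through an accumulation point with $G\ne0$ stays in the compact limit set, on which $H$ is constant. By i), it has constant $G$ and $P^\top G=0$. It thus exists for all positive times, and $P\in\mathcal N(G)$.

By Liouville's formula, the time-$T$ flow map has Jacobian
\[
J_T=\exp\int_0^T(\dv_xF+\dv_P\Gamma)\,dt .
\]
Let $A_R$ be the set of initial points whose solution exists for all $t\geq 0$ and stays in the ball of radius $R$. The flow map is injective, so $\int_{A_R}J_T$ is at most the volume of that ball. By Markov's inequality and the Borel--Cantelli lemma, almost every point of $\bigcup_{R\in\mathbb N}A_R$ has $J_T\le T^2$ for all large integers $T$.

Suppose that a bounded solution has $\liminf\|G_t\|>0$. By (a) and ii), the divergence is positive on its compact limit set, so it eventually exceeds a positive constant along the solution. Then $J_T$ grows exponentially, which proves (b).

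For Oja's flow, \eqref{eq:div} shows that the divergence is at least $\gamma k-\kappa-\gamma n\|P^\top G\|^2/\|G\|^2$. This gives ii). Combined with $J_T\le T^2$, it also gives the last claim.
\end{proof}

When $\mathcal N(G)=\emptyset$ for all $G\neq0$, part (a) is the conclusion of \cite{osd}. For the momentum flow with online PCA and $L\in C^2$, condition i) holds because $M\equiv0$ forces $P^\top G=0$. The theorem then applies whenever $\gamma>am$, whatever the curvature of $L$.

\subsection{Convergence Rates in Discrete Time}\label{sec:disc}
For momentum set $\bar\beta=\beta$ and $\omega=1$. For Adam with $\beta^2<\beta_2$, set
\[
\bar\beta=\max\{\beta,\beta_2\},\qquad\omega=1+\frac{1-\beta}{\sqrt{(1-\beta_2)(1-\beta^2/\beta_2)}}.
\]
Let $s=\omega\epsilon\Lambda/e$ and $\xi=(\eta+s)/(1-\bar\beta)$. The absolute constants $c_0,c_1>0$ below are fixed in Lemma~\ref{lem:vol}.

\begin{ass}\label{ass:disc}
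The gradient $\nabla L$ is $\Lambda$-Lipschitz, $L_*=\inf L$ is finite, and $\epsilon\Lambda<e$. For Adam, $\beta^2<\beta_2$. Moreover, $\eta_q>\tau$ in one of the following settings.

A) (Generic optimizer state.) For momentum, $x=(W,M)$ and $\tau=m\log\frac1\beta$. For Adam, $x=(W,M,V)$ and $\tau=m\log\frac1{\beta\beta_2}$.

B) (Small steps.) $M_0=V_0=0$, $\xi\le c_0$, $x=W$ and $\tau=(1+c_1\xi)\,ms$.
\end{ass}

Beyond smoothness and a lower bound, these conditions involve only hyperparameters and initialization. Define
\[
\rho_*=\frac kn\cdot\frac{\eta_q-\tau}{\eta},\qquad K_t=\langle M_t,M_t/D_t\rangle,\qquad H_t=L(W_t)-L_*+\frac{\epsilon\beta}{2(1-\beta)}K_t .
\]
Fix an axis-parallel cube of initial values $x_0$, with arbitrarily small side $\sigma>0$. Let $\Delta$ be the maximum of $H_0$ on it. Let $g^2$ bound $2\Lambda\Delta$, $\|M_0\|^2$ and the entries of $V_0$ on it. Set $R_T=\sigma+g^2+2g(1+T\epsilon/e)$. Finally, set $\bar D=1$ for momentum and $\bar D=e+g$ for Adam.

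\begin{thm}\label{thm:main}
Run Algorithm~\ref{alg} under Assumption~\ref{ass:disc}.

(a) Draw $x_0$ uniformly from the cube, and $P_0\sim\mu$ independently. If
\begin{equation}\label{eq:burn}
k(\eta_q-\tau)\,T\ge6nm\log(R_T/\sigma)+2\log(1/\delta),
\end{equation}
then with probability at least $1-\delta$,
\[
\min_{t<T}\|\nabla L(W_t)\|^2\le\frac{4\bar D\Delta}{\epsilon(1-\beta)\rho_*T}.
\]

(b) For almost every $(x_0,P_0)$, we have $\min_{t<T}\|\nabla L(W_t)\|^2=o(1/T)$, and:
\begin{itemize}
\item if $\|\nabla L\|^2\ge2\nu(L-L_*)$ for some $\nu>0$, then $L(W_t)-L_*\to0$ geometrically;
\item if $L$ is convex and $(W_t)$ is bounded, then every accumulation point is a minimizer;
\item if $L$ is real analytic and $(W_t)$ is bounded, then $W_t$ converges to a stationary point.
\end{itemize}
\end{thm}

The proof needs two lemmas. The first is a discrete counterpart of the Lyapunov property of \cite{osd}, and holds for any sequence of projections in $\St$.

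\begin{lem}\label{lem:energy}
Under Assumption~\ref{ass:disc}, every run started in the cube satisfies
\begin{equation}\label{eq:energy}
H_{t+1}\le H_t-\frac\epsilon2\Big(1-\frac{\epsilon\Lambda}e\Big)K_{t+1}-\frac{\epsilon(1-\beta)}{2\bar D}\rho_t\|G_t\|^2 .
\end{equation}
Moreover, $x_T$ lies in a cube of side $R_T$ that does not depend on the run.
\end{lem}
\begin{proof}
Square $M_{t+1}-(1-\beta)Z_t=\beta M_t$ entrywise, divide by $D_{t+1}$, and sum. We have $D_{t+1}\ge\beta D_t$, using $\sqrt{\beta_2}\ge\beta$ for Adam. Hence
\[
2(1-\beta)\langle Z_t,U_t\rangle\ge K_{t+1}-\beta K_t+(1-\beta)^2\langle Z_t,Z_t/D_{t+1}\rangle .
\]
Smoothness and $\|U_t\|^2\le K_{t+1}/e$ give
\[
L(W_{t+1})\le L(W_t)-\epsilon\langle Z_t,U_t\rangle+\frac{\Lambda\epsilon^2}{2e}K_{t+1}.
\]
Together these give \eqref{eq:energy} with $\langle Z_t,Z_t/D_{t+1}\rangle$ in place of $\rho_t\|G_t\|^2/\bar D$. In particular $H_t\le\Delta$, so $\|G_t\|^2\le2\Lambda(L(W_t)-L_*)\le g^2$. The moments are convex combinations, so $\|M_t\|\le g$ and $V_t\le g^2$ entrywise. Thus $D_t\le\bar D$, which yields \eqref{eq:energy}. The last claim follows from these bounds and $\|W_{t+1}-W_t\|\le\epsilon g/e$.
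\end{proof}

\begin{lem}\label{lem:vol}
There are absolute constants $c_0,c_1>0$ such that, in both settings, Algorithm~\ref{alg} has the form in Theorem~\ref{thm:cover} with $\kappa=k\tau$.
\end{lem}
\begin{proof}
\emph{Setting A.} Fix $Q=P_{t+1}$. At fixed $W$, the update of the optimizer state is affine, with determinant $\beta^{km}$ for momentum and $(\beta\beta_2)^{km}$ for Adam. At a fixed new state, the update of $W$ is a translation. Fubini's theorem gives \eqref{eq:loss}.

\emph{Setting B.} We use an invariant cone, as in invariant manifold theory \cite{hps}, to show that the optimizer state is a function of $(W,P)$. All constants in $O(\cdot)$ are absolute, and $c_0\le1/10$ is taken small.

\emph{Step 1: size of the momentum.} We claim that
\begin{equation}\label{eq:size}
\|M_{t+1}\|\le2\|G_t\|,\qquad\|G_{t+1}\|\ge(1-2s)\|G_t\|.
\end{equation}
The first bound implies the second, since $\epsilon\Lambda\|U_t\|\le s\|M_{t+1}\|$. The first holds at $t=0$. It propagates because $2\beta/(1-2s)+1-\beta\le2$ when $s\le(1-\beta)/4$.

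\emph{Step 2: comparing two runs.} Mark a second run by primes, and put
\begin{align*}
\ell_t&=\max\big\{\|M_t-M_t'\|,\ \|\sqrt{V_t}-\sqrt{V_t'}\|\big\},\\
d_t&=\Lambda\|W_t-W_t'\|+\|G_t\|\,\|P_t-P_t'\|_\op,\\
\tilde d_t&=\Lambda\|W_t-W_t'\|+\|G_t\|\,\|P_{t+1}-P_{t+1}'\|_\op .
\end{align*}
For Adam with zero initial state, Cauchy--Schwarz gives $|M_t|\le(\omega-1)\sqrt{V_t}$ entrywise. Writing $\frac MD-\frac{M'}{D'}=\frac{M-M'}{D'}+\frac MD\frac{D'-D}{D'}$, we get for both optimizers
\begin{equation}\label{eq:U}
\epsilon\Lambda\|U_t-U_t'\|\le s\,\ell_{t+1}.
\end{equation}
For $B=f(C)$ and $\Sigma=I+P^\top(B^2-I)P$, we have
\[
\Pi_B(P)-P=(B-I)P\Sigma^{-1/2}+P(\Sigma^{-1/2}-I).
\]
The Taylor coefficients of $f$ are dominated by those of $\exp(\eta u)$. Expanding in power series shows that $B-I$ and $\Sigma^{-1/2}-I$ have operator norm $O(\eta)$ and are $O(\eta)$-Lipschitz in $(P,C)$ for that norm. Therefore
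\[
\|P_t-P_t'\|_\op\le(1+O(\eta))\|P_{t+1}-P_{t+1}'\|_\op+O(\eta)\|C_t-C_t'\|_\op .
\]
Also $\|G_t\|\,\|C_t-C_t'\|_\op\le4\|G_t-G_t'\|$, including when one gradient vanishes. It follows that
\begin{equation}\label{eq:dd}
d_t\le(1+O(\eta))\,\tilde d_t .
\end{equation}

\emph{Step 3: the cone.} Let $b^2=1+c_2\xi$, with $c_2$ to be chosen and $c_0c_2\le1$. We show by induction that $\ell_t\le bd_t$ and $\ell_{t+1}\le b\tilde d_t$. We have $\ell_0=0$. Suppose that $\ell_t\le bd_t$. Note that $\|Z_t-Z_t'\|\le\tilde d_t$. By convexity,
\[
\|M_{t+1}-M'_{t+1}\|^2\le\beta\ell_t^2+(1-\beta)\tilde d_t^{\,2}.
\]
By the triangle inequality in $\R^2$, applied entrywise, the same bound holds for $\sqrt V$ with $\beta_2$ in place of $\beta$. With \eqref{eq:dd} and $b\ge1$, we obtain
\begin{equation}\label{eq:cone}
\ell_{t+1}^2\le(1+O(\eta))(\bar\beta b^2+1-\bar\beta)\,\tilde d_t^{\,2}=(1+O(\eta))\big(b^2-c_2(\eta+s)\big)\tilde d_t^{\,2}.
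\end{equation}
In particular $\ell_{t+1}=O(\tilde d_t)$. The weight update, \eqref{eq:size} and \eqref{eq:U} now give
\[
\Lambda\|W_t-W_t'\|\le\Lambda\|W_{t+1}-W_{t+1}'\|+O(s)\tilde d_t .
\]
Using \eqref{eq:size} again, $\tilde d_t\le(1+O(s))d_{t+1}$. Since $b^2\le2$, no implicit constant depends on $c_2$. For a large absolute $c_2$, \eqref{eq:cone} thus gives both $\ell_{t+1}\le b\tilde d_t$ and $\ell_{t+1}\le bd_{t+1}$.

\emph{Step 4: volume.} By Step 3 and \eqref{eq:U}, $U_t=u_t(W_t,P_{t+1})$ for a continuous function $u_t$ on the set of attainable pairs. Moreover, $\epsilon u_t(\cdot,Q)$ is $sb$-Lipschitz, and $sb<1$.

Suppose that $(W_t,P_t)$ attains every value in $\R^{n\times m}\times\St$, as it does at $t=0$. By Lemma~\ref{lem:jac}, $u_t$ is then defined everywhere. The map $F_t(W,Q)=W-\epsilon Qu_t(W,Q)$ preserves each $km$-dimensional affine space $W+Q\R^{k\times m}$. On that space it is the identity plus a contraction, hence a bijection with a $(1-sb)^{-1}$-Lipschitz inverse. So $(W_{t+1},P_{t+1})$ also attains every value, and Fubini's theorem gives \eqref{eq:loss} with $\kappa=-km\log(1-sb)$. Since $s\le\xi$, this is at most $kms(1+c_1\xi)$ for an absolute $c_1$.
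\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Apply Theorem~\ref{thm:cover} with the cube $\mathcal K$ of Lemma~\ref{lem:energy}. Since $x$ has at most $3nm$ coordinates, $\bar p|\mathcal K|\le(R_T/\sigma)^{3nm}$. Under \eqref{eq:burn}, we get $\sum_{t<T}\rho_t\ge\rho_*T/2$ with probability at least $1-\delta$. Summing \eqref{eq:energy} gives
\begin{equation}\label{eq:sum}
\sum_{t\ge0}\rho_t\|G_t\|^2\le\frac{2\bar D\Delta}{\epsilon(1-\beta)},
\end{equation}
and (a) follows.

(b) Use Theorem~\ref{thm:cover} with $\delta=T^{-2}$, the Borel--Cantelli lemma, and a countable cover by cubes. Since $\log R_T=O(\log T)$, almost every run satisfies
\begin{equation}\label{eq:avg}
\liminf_{T\to\infty}\frac1T\sum_{t<T}\rho_t\ge\rho_* .
\end{equation}
Fix such a run. For every $t_0$, we have $\limsup_TT\min_{t<T}\|G_t\|^2\le\rho_*^{-1}\sum_{t\ge t_0}\rho_t\|G_t\|^2$. By \eqref{eq:sum}, this proves the $o(1/T)$ bound.

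Below, $c>0$ may change from line to line but does not depend on $t$. We have $\|W_{t+1}-W_t\|^2\le\epsilon^2K_{t+1}/e$. Together with smoothness, $\rho_t\le1$ and \eqref{eq:energy}, this gives
\begin{equation}\label{eq:dec}
H_t-H_{t+1}\ge c\|W_{t+1}-W_t\|^2,\qquad H_t-H_{t+1}\ge c\rho_t\big(\|G_{t+1}\|^2+K_{t+1}\big).
\end{equation}
By \eqref{eq:energy}, $K_t\to0$ and $H_t$ decreases to some $H_\infty$. So $L(W_t)$ has a limit $L_\infty$.

If $\|\nabla L\|^2\ge2\nu(L-L_*)$, then \eqref{eq:dec} gives $H_t\ge(1+c\rho_t)H_{t+1}\ge(1+c)^{\rho_t}H_{t+1}$. Geometric decay follows from \eqref{eq:avg}.

If $(W_t)$ is bounded, it has a stationary accumulation point, because \eqref{eq:sum} and \eqref{eq:avg} imply $\liminf\|G_t\|=0$. For convex $L$ this gives $L_\infty=L_*$, as required.

For analytic $L$, we use \L{}ojasiewicz's inequality in the manner of \cite{absil}. It states that near each point $\bar W$, we have $\|\nabla L\|^2\ge c|L-L(\bar W)|^{1+\chi}$ for some $c>0$ and $\chi\in(0,1)$. Cover the limit set by finitely many such neighborhoods and take the largest $\chi$. For $\mathcal E_t=H_t-H_\infty$ and large $t$, \eqref{eq:dec} then gives
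\[
\mathcal E_t\ge\mathcal E_{t+1}\big(1+c\rho_t\mathcal E_{t+1}^{\chi}\big).
\]
If some $\mathcal E_t$ vanishes, $W_t$ is eventually constant. Otherwise, since $1-(1+y)^{-\chi}\ge cy$ for bounded $y\ge0$, we get $\mathcal E_{t+1}^{-\chi}-\mathcal E_t^{-\chi}\ge c\rho_t$. By \eqref{eq:avg}, $\mathcal E_T=O(T^{-1/\chi})$. Cauchy--Schwarz and \eqref{eq:dec} now give
\[
\sum_{T\le t<2T}\|W_{t+1}-W_t\|=O\big(\sqrt{T\mathcal E_T}\big)=O\big(T^{(1-1/\chi)/2}\big).
\]
This is summable over $T=2^j$. Hence $W_t$ converges, and its limit is the stationary accumulation point found above.
\end{proof}

\begin{exa}
Take momentum with one Oja step, $M_0=0$ and $\eta=\alpha\epsilon$. For any $\beta$ and any $\alpha>m\Lambda$, setting B applies for all sufficiently small $\epsilon$. As $\epsilon\to0$, $\rho_*\to\frac kn(1-m\Lambda/\alpha)$.
\end{exa}

\begin{exa}\label{ex:fast}
Take momentum in setting A with $\epsilon=1/(2\Lambda)$ and $\eta=q=\lceil3m\log(1/\beta)\rceil$. Then $\rho_*\ge k/(3n)$, and the bound in (a) is at most
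\[
\frac{24}{1-\beta}\cdot\frac nk\cdot\frac{\Lambda\Delta}{T}.
\]
It holds after about $n/(k\log(1/\beta))$ iterations, up to logarithmic factors. For $n\le m$, even an exact SVD at every step guarantees only $\rho_t\ge k/n$.
\end{exa}

\section{Sharpness and Noise}\label{sec:sharp}
\subsection{What Happens Below the Threshold?}
\begin{thm}\label{thm:trap}
Let $L(W)=\frac\Lambda2\|W\|^2$, $r=\min\{m,n-k\}$ and $s_0=\epsilon\Lambda/e<1$. Run Algorithm~\ref{alg} with any $q$ and with
\[
\eta<r\cdot\min\Big\{\log\frac1\beta,\ \log\frac1{1-s_0}\Big\}.
\]

(a) For momentum and for Adam, there are $c>0$ and a nonempty open set of $(W_0,P_0)$ from which $W_t$ converges to a non-stationary point whenever $\|M_0\|,\|V_0\|\le c$.

(b) For momentum and every $\delta\in(0,1)$, there is $c\in(0,1)$, depending only on $\delta$, $\beta$, $s_0$ and $f(1/m)$, with the following property. Suppose that $m+k\le cn$, that $W_0$ has independent $N(0,1)$ entries, that $P_0$ is independent of $W_0$, and that $\|M_0\|_\op\le c\Lambda\sqrt n$. Then with probability at least $1-3\exp(-cn)$,
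\[
\inf_{t\ge0}L(W_t)\ge(1-\delta)L(W_0).
\]
\end{thm}
\begin{proof}
Let $Y_t=P_t^\top G_t$, $E_t=G_t^\top G_t$ and $\Sigma_t=P_t^\top f(C_t)^2P_t$. Since $G_t=\Lambda W_t$ and $f(C_t)G_t=G_tf(E_t/\tr E_t)$,
\begin{gather}
Z_t=\Sigma_t^{-1/2}Y_t\,f(E_t/\tr E_t),\qquad Y_{t+1}=Z_t-\epsilon\Lambda U_t,\label{eq:Y}\\
E_{t+1}=E_t-Z_t^\top Z_t+Y_{t+1}^\top Y_{t+1}.\label{eq:E}
\end{gather}

(a) Let $\bar E=\operatorname{diag}(I_r,0)\in\R^{m\times m}$. As $r\le n-k$, some pair $(W,P)$ has $E=\bar E$ and $Y=0$. Consider the region where $E_t-\bar E$, $Y_t$, $M_t$ and $V_t$ have operator norm at most $\zeta$, and let $o(\cdot)$ refer to $\zeta\to0$. In this region $\Sigma_t=I+O(\|Y_t\|_\op^2)$, because $0\le f(u)^2-1=O(u)$ on $[0,1]$. Hence
\[
Z_t=Y_tf(\bar E/r)+o(\|Y_t\|_\op),\qquad\epsilon\Lambda U_t=s_0M_{t+1}+o(\|M_{t+1}\|_\op).
\]
Put $y_t=(Y_t,M_t)$ and $\|y\|_\op=\max\{\|Y\|_\op,\|M\|_\op\}$. Then $y_{t+1}=\mathcal Jy_t+o(\|y_t\|_\op)$. Here $\mathcal J$ acts on each pair $(Y_{ij},M_{ij})$ by
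\[
J=\begin{pmatrix}\theta(1-s_0(1-\beta))&-s_0\beta\\ \theta(1-\beta)&\beta\end{pmatrix},\qquad
\theta=\begin{cases}f(1/r),&j\le r,\\1,&j>r.\end{cases}
\]
Since $\theta\le\exp(\eta/r)$, the hypothesis gives
\[
0<\det J=\theta\beta<1,\qquad\tr J>0,\qquad1-\tr J+\det J=(1-\beta)\big(1-\theta(1-s_0)\big)>0 .
\]
So the eigenvalues of $\mathcal J$ have modulus less than some $\lambda<1$. In the equivalent norm $\|y\|_\circ=\sup_{j\ge0}\lambda^{-j}\|\mathcal J^jy\|_\op$, the map $\mathcal J$ contracts by $\lambda$. Fix $\zeta\le1/2$ so small that $\|y_{t+1}\|_\circ\le\frac{1+\lambda}2\|y_t\|_\circ$ in the region.

Up to and including a first exit from the region, $y_t$ therefore decays geometrically. By \eqref{eq:E} and the update of $V$,
\begin{equation}\label{eq:drift}
\|E_t-E_0\|_\op=O(\|y_0\|_\op^2),\qquad\|V_t\|\le\|V_0\|+O(\|y_0\|_\op^2).
\end{equation}
If $\|E_0-\bar E\|_\op<\zeta/2$ and $y_0,V_0$ are small enough, no exit occurs. Then $M_t$ decays geometrically, so $W_t$ converges. Its limit has $\|E-\bar E\|_\op\le1/2$, and hence a nonzero gradient.

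(b) Now $r=m$, $\bar E=I$ and $\theta=f(1/m)$. We check that the estimates above are free of the dimensions. In the region, the eigenvalues $u$ of $mE_t/\tr E_t$ satisfy $|u-1|\le4\zeta$ and $0<u\le3$. By concavity of $\log f$, the number $f(u/m)$ lies between $\theta$ and $\theta^u$. So $\|f(E_t/\tr E_t)-\theta I\|_\op=O(\zeta)$, with a constant depending only on $\theta$. Convexity of $f^2$ on $[0,3/m]$ and $\tr E_t\ge m/2$ give
\[
0\preceq\Sigma_t-I\preceq\tfrac13\theta^6m\,P_t^\top C_tP_t\preceq\theta^6\,Y_tY_t^\top .
\]
Also $\epsilon\Lambda U_t=s_0M_{t+1}$ exactly, and $\mathcal J$ acts through a single $2\times2$ matrix. Thus $\zeta$ and the constant in the first bound of \eqref{eq:drift} depend only on $\theta,\beta,s_0$.

The recursion is invariant under a common rescaling of $G$ and $M$, so we may take $G_0=W_0/\sqrt n$ and $\|M_0\|_\op\le c$. For an $N\times m$ standard Gaussian matrix, the largest singular value exceeds $\sqrt N+\sqrt m+u$ with probability at most $\exp(-u^2/2)$. For $N\ge m$, the same bound holds for the smallest falling below $\sqrt N-\sqrt m-u$ \cite{ds}. Apply this to $W_0$ and $P_0^\top W_0$ with $u=\sqrt{2cn}$. With probability at least $1-3\exp(-cn)$, both $\|E_0-I\|_\op$ and $\|y_0\|_\op$ are $O(\sqrt c)$. For small $c$, \eqref{eq:drift} then gives $L(W_t)/L(W_0)=\tr E_t/\tr E_0\ge1-O(c)$ for all $t$.
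\end{proof}

For $n\ge m+k$, Theorems~\ref{thm:main} and~\ref{thm:trap} locate the threshold for almost-everywhere convergence over the class of $\Lambda$-smooth losses.
\begin{itemize}
\item For momentum with $q=\infty$ and $1-\beta\le\epsilon\Lambda<1$, it is exactly $\eta=m\log(1/\beta)$.
\item For momentum with any $q$, $\eta=\alpha\epsilon$ and $\epsilon\to0$, it is exactly $\alpha=m\Lambda$.
\item For Adam with $q=\infty$ and $1-\beta\le\epsilon\Lambda/e<1$, it lies between $m\log\frac1\beta$ and $m\log\frac1{\beta\beta_2}$. These differ by less than $1\%$ for $(\beta,\beta_2)=(0.9,0.999)$.
\end{itemize}
For square matrices, the lower bounds lose only a factor $1-k/n$.

\subsection{Is the Continuous-Time Threshold Sharp?}
For the momentum flow, the threshold $\gamma=am$ is sharp for every matrix shape.

\begin{thm}
For all $n>k$, $m\geq 1$ and $0<\gamma<am$, there is a strongly convex quadratic $L$ on which the flow of Example~\ref{ex:mom} with \eqref{eq:oja} converges to non-stationary points from a nonempty open set of initial states.
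\end{thm}
\begin{proof}
Choose $\bar P\in\St$ and a unit vector $v$ with $\bar P^\top v=0$. Let $\Omega=\operatorname{diag}(1,\dots,m)$, and define $L$ by $\nabla L(W)=v\mathbf 1^\top+h^2W\Omega^2/a$ for a large $h$. For $Y=P^\top G$ and $X=hM\Omega/a$,
\[
\dot Y=\gamma YA-hX\Omega,\qquad\dot X=hY\Omega-aX,\qquad A=\frac{G^\top(I-PP^\top)G}{\|G\|^2}.
\]
Freeze $A$ at its value $\mathbf 1\mathbf 1^\top/m$ at $(W,P)=(0,\bar P)$. On each row of $(Y,X)$, the terms proportional to $h$ form a skew-symmetric matrix. It has simple eigenvalues $\pm\mathrm ihj$ for $j=1,\dots,m$, and the corresponding eigenvectors put equal weight on the $j$th coordinates of $Y$ and $X$ and none elsewhere. First-order perturbation of simple eigenvalues shows that the full matrix has eigenvalues
\[
\pm\mathrm ihj+\tfrac12(\gamma/m-a)+O(1/h).
\]
For large $h$ these have negative real part, so the frozen system has a strict quadratic Lyapunov function. By continuity of $A$, the pair $(Y,X)$ decays exponentially as long as $(W,P)$ stays in a small neighborhood of $(0,\bar P)$ on whose closure $G\ne0$. There $\|\dot W\|+\|\dot P\|=O(\|Y\|+\|X\|)$. A solution starting close enough to $(W,M,P)=(0,0,\bar P)$ therefore never leaves the neighborhood, and it converges.
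\end{proof}

\subsection{What Survives with Mini-Batch Gradients?}
Take momentum in setting A with $\epsilon\Lambda\le1/2$, initialized as in Theorem~\ref{thm:main}(a). Let $G_t=\nabla L(W_t)+N_t$ be a Borel function of $W_t$ and a mini-batch, with $\mathbb E\|N_t\|^2\le v^2$ and mini-batches independent of the initialization. Conditionally on the mini-batches, Theorem~\ref{thm:cover} and Lemma~\ref{lem:vol} hold unchanged.

The noise adds at most $\epsilon\|N_t\|\|M_{t+1}\|\le\epsilon\|N_t\|^2+\frac\epsilon4K_{t+1}$ to the right side of \eqref{eq:energy}. By Markov's inequality, $\sum_{t<T}\|N_t\|^2\le Tv^2/\delta$ with probability at least $1-\delta$. On this event, $H_t\le\Delta_T:=\Delta+\epsilon Tv^2/\delta$ for $t\le T$, and
\[
\sum_{t<T}\rho_t\|\nabla L(W_t)\|^2\le2\sum_{t<T}\big(\rho_t\|G_t\|^2+\|N_t\|^2\big)\le\frac{6\Delta_T}{\epsilon(1-\beta)}.
\]
Also $\|M_t\|^2\le g^2:=2\Delta_T/(\epsilon\beta)$, so $x_T$ lies in a fixed cube of side $R_T$ computed with this $g$. Under \eqref{eq:burn}, we conclude that with probability at least $1-2\delta$,
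\[
\min_{t<T}\|\nabla L(W_t)\|^2\le\frac{12}{(1-\beta)\rho_*}\Big(\frac{\Delta}{\epsilon T}+\frac{v^2}{\delta}\Big).
\]
The second term shrinks with the batch size. We do not claim exact convergence at a fixed batch size.

\section{Related Works}
\paragraph{Subspace Optimizers}
The closest work is \cite{osd}, to which the method, the Hamiltonian cancellation and the LaSalle argument are due. He et al.\ \cite{golore} showed that gradient noise can make GaLore fail, and proved rates for exact gradients, large batches and random projections. The failure in Theorem~\ref{thm:trap} has a different cause, since it occurs with exact gradients. For $n\le m$, their deterministic bound is $O((n/k)^{5/2}\Lambda\Delta/T)$. Example~\ref{ex:fast} is linear in $n/k$, though it takes many Oja steps per iteration where they take a periodic SVD. Other analyses obtain stochastic rates by recovering the discarded part of the gradient, through error feedback \cite{ldadam}, sampled full-rank updates \cite{gum} or residual correction \cite{smrc}. Algorithm~\ref{alg} uses none of these.

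\paragraph{Online PCA}
Luo et al.\ \cite{ori} use Oja-type updates in a low-rank optimizer and bound the dynamic regret of the tracker under bounded drift. That bound concerns tracking rather than stationarity of the weights. Buzaglo et al.\ \cite{bghs} obtain nearly optimal regret for Oja's algorithm with a random step size against an oblivious adversary, and note that an adversary who sees the iterate defeats it. Training gradients do depend on the iterate. Theorem~\ref{thm:cover} allows this dependence and limits only the rate at which the adversary loses volume.

\paragraph{Volume Arguments}
The use of positive divergence to prove convergence from almost every initial point is the idea behind Rantzer's dual Lyapunov theorem \cite{rantzer}. Our threshold also resembles the data-rate theorem of control \cite{nair}, which compares the volume growth of an unstable plant with the capacity of its controller. Here the optimizer acts as an unintended controller that stabilizes the bad equilibria of PCA. The density in Lemma~\ref{lem:jac} is classical \cite{chikuse}. Our contribution is to apply these ideas to the coupled dynamics and to show that the resulting thresholds are attained.

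\section{Conclusion}
We extended the convergence theorem for Online Subspace Descent to the online PCA rule itself, to discrete time, and to explicit rates. The guarantee requires the subspace to learn faster than a threshold, and we showed that this requirement cannot be dropped.

Several questions remain open. (1) Are all accumulation points stationary for a general smooth loss, as they are for bounded runs on convex or analytic losses? (2) What is the exact discrete threshold for wide matrices, or for a single Oja step with large step sizes? (3) Does the result extend to several weight matrices with separately normalized gradients? (4) How does the threshold change when $P_t$ is itself updated by Adam?

\end{document}
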